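# Nested K-Median Clusterings of Stable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set may have a perturbation-stable optimal k-median clustering for several values of k. We ask whether a single hierarchical clustering can have all of them as its levels, so that no pruning step is needed. We give a linkage algorithm that runs in $O(n^2)$ time, is not told $k$, and passes through every 2-stable clustering. No method that begins by merging the closest pair can improve the constant 2. We also determine when such a hierarchy is guaranteed to exist: α-stable clusterings are always nested if and only if α is at least the tribonacci constant $1.839\ldots$

## 1 Introduction

Hierarchical clustering is popular because the number of clusters can be chosen afterwards. One repeatedly merges two clusters, and to obtain $k$ clusters one stops when $k$ remain. The exact linkage algorithms known for stable instances, whose optimal clustering survives a bounded stretching of the distances, do not work this way. They build a tree in which the optimal clusters appear somewhere, and then search it by dynamic programming for the best pruning into $k$ clusters.

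The large-scale algorithm of Voevodski (2021) shows this division of labor clearly. It samples seed points and measures the size and cost of their Voronoi cells. It then builds a minimax linkage tree on the seeds without looking at these measurements, which are used only in the pruning step. We ask what happens if they guide the merges instead. Can the tree then be optimal at level $k$, for every $k$ at which the data is stable?

This is first of all a structural question. Two prunings of one tree need not be nested, but two levels are. So if a data set is stable for both $k=50$ and $k=100$, we need each of the 100 clusters to lie inside one of the 50. In this work we find exactly how much stability forces this, and how much is needed for a linkage algorithm to find the levels.

### 1.1 Our Results

We introduce *regret linkage*, which repeatedly merges away the cluster that loses the least by using a center outside itself. Every 2-stable k-median clustering is a level of its output (Theorem 3.2). It takes $O(n^2)$ time in total and makes no assumption about cluster sizes or density.

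We then show that α-stable clusterings are nested for $\alpha\ge\tau$, where $\tau=1.839\ldots$ is the real root of $\tau^3=\tau^2+\tau+1$. For every $\alpha<\tau$ there is an instance with two α-stable clusterings that are not even prunings of a common tree. Together with two simpler examples, this gives three sharp thresholds.

| Type of hierarchy | Stable clusterings appear as | Threshold | Sufficient | Necessary |
|---|---|---|---|---|
| Ignores point weights | prunings | $1+\sqrt2$ | Balcan and Liang (2016) | Prop. 3.1 |
| Merges the closest pair first (unit weights) | levels | $2$ | Theorem 3.2 | Prop. 4.6 |
| Unrestricted | levels | $\tau$ | Theorem 4.1 | Prop. 4.5 |

Regret linkage can also start from the Voronoi cells of $t$ random seeds. For $\alpha>4$ it then recovers all stable clusterings with large clusters exactly, in time $O(nt+t^2)$ (Theorem 3.6).

### 1.2 Related Work

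Perturbation stability is due to Bilu and Linial (2010). Awasthi et al. (2012) solve center-based clustering for $\alpha\ge3$ by pruning the single-linkage tree. Balcan and Liang (2016) reach $\alpha\ge1+\sqrt2$ by pruning a closure-linkage tree. To our knowledge this was the best bound for a hierarchical method. We lower it to 2 for k-median and remove the pruning step.

Angelidakis et al. (2017) solve 2-stable instances by dynamic programming on a minimum spanning tree. Their result covers more objectives than ours, and needs stability only under metric perturbations. However, their table has order $n^2k$ entries, and their algorithm does not produce a hierarchy or relate the solutions for different $k$. Agarwal et al. (2020) obtain near-linear time for $\alpha>2+\sqrt3$ in Euclidean space of fixed dimension.

Voevodski (2021) obtains an expected 6-approximation in time $O(nt+t^3)$. He assumes large clusters, a density condition with parameter $\gamma\in(0,1)$, and $\alpha\ge3+2\gamma$. Our sampled variant is exact and needs no density condition, but it requires more stability when $\gamma\le1/2$.

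The closest result without pruning is that of Großwendt et al. (2019) on Ward's method for Euclidean k-means. They show that level $k$ is a 2-approximation when the center proximity (see Proposition 2.3(a)) exceeds $3+2\sqrt2$. Their condition for exact recovery grows with the imbalance of the cluster sizes.

Without stability, there are hierarchies that approximate k-median within a constant factor at every level (Plaxton, 2006; Lin et al., 2010), and some loss is unavoidable (Nikoleit et al., 2026). In ultrametrics the optimal solutions form a hierarchy (Draganov et al., 2025).

Our merge rule is similar in spirit to the reverse greedy algorithm (Chrobak et al., 2006), which closes the least useful center but may scatter its cluster. The device of stretching distances inside optimal clusters comes from Awasthi et al. (2012). Algorithms that ignore weights are studied by Ackerman et al. (2012).

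## 2 Preliminaries

Let $(X,d)$ be a metric space on $n$ points with weights $w(x)>0$. The usual problem has unit weights. For nonempty $A\subseteq X$ and $y\in X$, let
$$\mathrm{cost}(A,y)=\sum_{x\in A}w(x)\,d(x,y),\qquad \mathrm{cost}(A)=\min_{y\in A}\mathrm{cost}(A,y).$$
A *k-clustering* is a partition $C=\{C_1,\dots,C_k\}$ of $X$ into nonempty sets, and its cost is $\sum_i\mathrm{cost}(C_i)$. We fix a minimizer $c_i\in C_i$ for each cluster and call it the *center*.

**Definition 2.1.** *An α-perturbation is any function $d':X\times X\to\mathbb R_{\ge0}$ with $d\le d'\le\alpha d$. A k-clustering is α-stable if, under every α-perturbation, it is strictly cheaper than every other k-clustering.*

This is the definition used by Balcan and Liang (2016) and Voevodski (2021). The centers may change under a perturbation. We read $d'(x,y)$ as the price of serving $x$ from center $y$, and $d'$ need not be symmetric. Asymmetric perturbations are used only in Theorem 3.6 and Lemma 4.4.

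**Definition 2.2.** *A hierarchy is a sequence of clusterings, called its levels, each obtained from the previous one by merging two clusters. A clustering is a pruning of the hierarchy if each of its clusters occurs in some level. A clustering $Q$ refines $P$ if every cluster of $Q$ lies inside a cluster of $P$.*

We write $d_C$ for the perturbation that equals $\alpha d$ inside the clusters of $C$ and $d$ across them. The next proposition collects the basic consequences of stability. Parts (a) and (c) are from Awasthi et al. (2012).

**Proposition 2.3.** *Let $C$ be α-stable with $\alpha>1$, and let $x\in C_i$ and $y\in C_j$ with $i\ne j$. Then*

*(a) $d(x,c_j)>\alpha\, d(x,c_i)$;*

*(b) $d(x,c_j)<(1+1/\alpha)\,d(x,y)+d(x,c_i)/\alpha$;*

*(c) $d(x,y)>(\alpha-1)\,d(x,c_i)$;*

*(d) $\mathrm{cost}(C_i,y)>\alpha\,\mathrm{cost}(C_i)$.*

*Proof.* Part (a) is trivial for $x=c_i$. Otherwise it holds because moving $x$ to $C_j$ must increase the cost under $d_C$. For (b), combine $d(x,c_j)\le d(x,y)+d(y,c_j)$ with $\alpha d(y,c_j)<d(y,c_i)\le d(x,y)+d(x,c_i)$. Parts (a) and (b) together give (c). If $y=c_j$, then (d) follows by summing (a). Otherwise, move $y$ into $C_i$ and make it the center. Under $d_C$ the cost increases by at most $\mathrm{cost}(C_i,y)-\alpha\,\mathrm{cost}(C_i)$, which must therefore be positive. □

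For $\alpha=2$, parts (b) and (c) give
$$d(x,c_i)<d(x,y)\qquad\text{and}\qquad d(x,c_j)<2d(x,y).\tag{1}$$

We verify the stability of our examples with the following observation.

**Proposition 2.4.** *Fix $k$ locations, called sites. Suppose that every point is more than α times closer to one site than to any other. Suppose also that under every α-perturbation, every optimal solution has a center at each site. Then grouping the points by nearest site is α-stable.*

*Proof.* An optimal solution serves each point from a cheapest center. By the first condition, this is the center at its nearest site. □

## 3 Linkage Without Pruning

Single, minimax and closure linkage build the same tree whatever the weights are. We begin by showing what this costs. The first part below explains why such trees must be pruned, and the second why they stop at $1+\sqrt2$.

**Proposition 3.1.** *Suppose a hierarchy is computed from $(X,d)$ without the weights. For every α, it can fail to have an α-stable clustering as a level. For every $\alpha<1+\sqrt2$, it can fail to have one as a pruning.*

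*Proof.* We use four points on a line. The sites get a very large weight and the other points get weight 1, so that Proposition 2.4 applies.

First take the points $0,1,L,L+1$ with $L>\alpha+1$. The sites $\{1,L,L+1\}$ and the sites $\{0,1,L\}$ give two different stable 3-clusterings.

Next take the points $0,1,\sqrt2,1+\sqrt2$. The sites $\{1,1+\sqrt2\}$ give the cluster $\{0,1,\sqrt2\}$, and the sites $\{0,\sqrt2\}$ give the cluster $\{1,\sqrt2,1+\sqrt2\}$. In both cases the light points have distance ratio $1+\sqrt2$. No hierarchy contains both clusters. □

### 3.1 Algorithm Description

For nonempty $A\subsetneq X$, define the *regret* of $A$ as
$$\mathrm{reg}(A)=\min_{y\notin A}\mathrm{cost}(A,y)-\mathrm{cost}(A).$$
A point $y$ attaining the minimum is a *target* of $A$. Ties are broken arbitrarily throughout.

**Algorithm 1** Regret-Linkage$(X,d,w)$

```
Start with every point in its own cluster
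while more than one cluster remains do
    Let A be a cluster of smallest regret, and let y be its target
    Merge A with the cluster that contains y
end while
Output the sequence of merges
```

### 3.2 Performance Analysis

**Theorem 3.2.** *Algorithm 1 runs in $O(n^2)$ time. For every $k$, if the instance has a 2-stable k-clustering, then the algorithm holds exactly this clustering when $k$ clusters remain.*

We need three lemmas. The first shows that a completed cluster has larger regret than any piece of another cluster that misses its center. Completed clusters therefore wait for the others.

**Lemma 3.3.** *Let $C$ be 2-stable, let $i\ne j$ and $y\notin C_i$, and let $B\subseteq C_j\setminus\{c_j\}$ be nonempty. Then*
$$\mathrm{cost}(C_i,y)-\mathrm{cost}(C_i)>\mathrm{cost}(B,c_j)-\mathrm{cost}(B).$$

*Proof.* Let $y\in C_l$, where possibly $l=j$. Make $B$ a cluster of its own, and assign all of $C_i$ to $c_l$. This is a different k-clustering, so its cost under $d_C$ is larger than that of $C$. Hence
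$$\mathrm{cost}(C_i,c_l)-2\,\mathrm{cost}(C_i)>2\,\mathrm{cost}(B,c_j)-2\,\mathrm{cost}(B).$$
By (1), $\mathrm{cost}(C_i,c_l)<2\,\mathrm{cost}(C_i,y)$. □

The remaining danger is that the piece containing $c_i$ has a target outside $C_i$. The next two lemmas show that in this case another piece has smaller regret. Lemma 3.4 refines the standard bound on the cost of a random center (Lemma 3.5 in Voevodski, 2021).

**Lemma 3.4.** *Let a nonempty set $R$ be partitioned into nonempty parts, and let $c\in X$. Then some part $B$ satisfies*
$$2\,\mathrm{cost}(R,c)-\mathrm{cost}(R)\ge2\big(\mathrm{cost}(B,c)-\mathrm{cost}(B)\big).$$

*Proof.* Let $B$ minimize $\mathrm{cost}(B,c)/w(B)$, where $w(B)$ is the total weight of $B$. Draw $b\in B$ with probability proportional to weight. For any other part $B'$, the triangle inequality through $c$ gives
$$\mathbb E\,\mathrm{cost}(B',b)\le\mathrm{cost}(B',c)+w(B')\,\frac{\mathrm{cost}(B,c)}{w(B)}\le2\,\mathrm{cost}(B',c).$$
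The triangle inequality through the center of $B$ gives $\mathbb E\,\mathrm{cost}(B,b)\le2\,\mathrm{cost}(B)$. Add these bounds and use $\mathrm{cost}(R)\le\mathbb E\,\mathrm{cost}(R,b)$. □

**Lemma 3.5.** *Let $C$ be 2-stable, let $c_i\in A\subsetneq C_i$, and let $R=C_i\setminus A$. If $A$ has a target $y\notin C_i$, then*
$$2\,\mathrm{reg}(A)>2\,\mathrm{cost}(R,c_i)-\mathrm{cost}(R).$$

*Proof.* Let $d'$ equal $d$ on $R\times R$ and $d_C$ elsewhere. Under $d'$, serving $C_i$ from a center in $A$ costs at least $2\,\mathrm{cost}(C_i)$. Serving it from $z\in R$ costs $\mathrm{cost}(R,z)+2\,\mathrm{cost}(A,z)$. Since $y$ is a target, this is at least $\mathrm{cost}(R)+2\,\mathrm{cost}(A,y)$.

Let $y\in C_l$, and compare $C$ with the clustering that moves $A$ to $C_l$. By (1) and stability,
$$\mathrm{cost}(R)+2\,\mathrm{cost}(A,y)>\mathrm{cost}(R)+\mathrm{cost}(A,c_l)>\min\{2\,\mathrm{cost}(C_i),\ \mathrm{cost}(R)+2\,\mathrm{cost}(A,y)\}.$$
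The minimum must therefore be its first entry. That entry is at least $2\,\mathrm{cost}(A)+2\,\mathrm{cost}(R,c_i)$, and the claim follows. □

*Proof of Theorem 3.2.* Let $C$ be a 2-stable k-clustering. We show by induction that the current clustering refines $C$ as long as it has at least $k$ clusters. A refinement with exactly $k$ clusters equals $C$.

Suppose the current clustering refines $C$ and has more than $k$ clusters. Let the algorithm choose $A\subseteq C_i$ with target $y$. We must show that $y\in C_i$.

*Case 1: $A=C_i$.* Some other $C_j$ is still split, so it contains a current cluster $B$ with $c_j\notin B$. By Lemma 3.3, $\mathrm{reg}(B)\le\mathrm{cost}(B,c_j)-\mathrm{cost}(B)<\mathrm{reg}(A)$. This contradicts the choice of $A$.

*Case 2: $c_i\notin A$.* By (1), $c_i$ serves $A$ more cheaply than any point outside $C_i$. Hence $y\in C_i$.

*Case 3: $c_i\in A\subsetneq C_i$.* Suppose $y\notin C_i$. The current clusters partition $R=C_i\setminus A$. By Lemmas 3.4 and 3.5, one of them satisfies $\mathrm{reg}(B)\le\mathrm{cost}(B,c_i)-\mathrm{cost}(B)<\mathrm{reg}(A)$. This is again a contradiction.

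For the run time, store the vector $(\mathrm{cost}(A,y))_{y\in X}$ for each current cluster $A$. The regret and target of $A$ depend only on $A$, so other merges do not change them. A merge adds two vectors, relabels the merged points, scans the new vector, and finds the smallest regret. Each of these steps takes $O(n)$ time. □

Quadratic time is necessary for this guarantee. If all distances are 1 except for one hidden pair at distance $1/3$, then merging that pair gives a 2-stable $(n-1)$-clustering. Finding the pair takes $\Omega(n^2)$ queries.

The theorem also holds when distances in the objective are raised to a power $p\ge1$, and hence for k-means with centers among the data points. Replace each factor 2 multiplying a cost or regret by $2^p$, and use $(a+b)^p\le2^{p-1}(a^p+b^p)$ in Lemma 3.4.

### 3.3 Starting from Voronoi Cells

For large data sets with unit weights, draw $t$ seeds independently and uniformly, and call this set $S$. Start Algorithm 1 from the Voronoi cells of $S$, and restrict both minima in the definition of regret to seeds. The algorithm then needs only the table of values $\mathrm{cost}(V,s)$ for cells $V$ and seeds $s$. Each point adds to one row of this table, so the table can be computed in one parallel pass.

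**Theorem 3.6.** *Let $\alpha>4$, $K\ge1$, $0<\delta<1$, and $t=\lceil\frac{\alpha}{\alpha-4}K\ln\frac{2K}{\delta}\rceil$. The sampled algorithm runs in time $O(nt+t^2)$. With probability at least $1-\delta$, its levels include every α-stable clustering whose clusters all have at least $n/K$ points.*

*Proof.* The table takes $O(nt)$ time and the merges take $O(t^2)$.

By Theorem 3.2 the clusterings in question are nested, so they have fewer than $2K$ distinct clusters in total. Call $s\in C_i$ *good* if $\mathrm{cost}(C_i,s)\le\frac\alpha2\mathrm{cost}(C_i)$. A random point of $C_i$ has expected cost at most $2\,\mathrm{cost}(C_i)$, so by Markov's inequality at least a $1-4/\alpha$ fraction of $C_i$ is good. By a union bound, with probability at least $1-\delta$ each of these clusters has a good seed. Assume this, and fix one of the clusterings $C$.

We claim that $C$ is 2-stable among clusterings whose centers are seeds. Given a 2-perturbation $d'$, let $d''(x,y)=d'(x,y)$ for $y\in S$, and $d''(x,y)=\alpha d(x,y)$ otherwise. Under $d''$, a good seed serves $C_i$ at cost at most $\alpha\,\mathrm{cost}(C_i)$, and no center outside $S$ does better. So the $d''$-cost of $C$ is attained with seed centers, and the claim follows from α-stability.

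The proofs of Proposition 2.3(a)–(c) and Lemma 3.3 now apply with seed centers, provided $B$ contains a seed. Every current cluster contains one. As in Case 1 above, the algorithm therefore never chooses $A=C_i$ while it holds a proper refinement of $C$.

Ben-David and Reyzin (2014) show that for $\alpha>2+\sqrt3$, each point is closer to every point of its own optimal cluster than to any point outside it. Hence the Voronoi cells refine $C$. Also, any union of cells $A\subsetneq C_i$ has its target in $C_i$, because $C_i\setminus A$ contains a seed. The induction of Theorem 3.2 goes through. □

## 4 The Nesting Threshold

Theorem 3.2 implies that 2-stable clusterings are nested. We now find the smallest constant for which this is true.

**Theorem 4.1.** *Let $P$ and $Q$ be τ-stable clusterings of the same instance, where $Q$ has more clusters than $P$. Then $Q$ refines $P$.*

In the following three lemmas $P$ and $Q$ are any two α-stable clusterings with $\alpha=\tau$, so that
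$$\alpha=1+\frac1\alpha+\frac1{\alpha^2},\qquad \alpha(\alpha-1)=1+\frac1\alpha>1.\tag{2}$$
Let $p(x)$ and $q(x)$ be the centers of $x$ in $P$ and $Q$. Write $a_x=d(x,p(x))$ and $b_x=d(x,q(x))$. Call a cluster of either clustering *vacant* if it contains no center of the other. Labels (a)–(d) refer to Proposition 2.3.

We first compare the loss from dissolving a vacant cluster with the gain from adding it to the other clustering.

**Lemma 4.2.** *$P$ and $Q$ cannot both have a vacant cluster.*

*Proof.* Let $E$ be a vacant cluster of $P$ with center $c$. For $x\in E$ we have $q(x)\notin E$. Put $a'_x=d(x,p(q(x)))$. By (a) and (b),
$$\alpha a_x<a'_x<(1+1/\alpha)\,b_x+a_x/\alpha.\tag{3}$$
Define
$$\mathrm{loss}(E)=\sum_{x\in E}w(x)(a'_x-\alpha a_x),\qquad \mathrm{gain}(E)=\sum_{x\in E}w(x)\big(\alpha b_x-d_Q(x,c)\big).$$

We claim that $\mathrm{gain}(E)>\mathrm{loss}(E)$. By (2) and (3), the coefficient of $w(x)$ in their difference exceeds
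$$\Delta_x=b_x/\alpha^2+(\alpha-1/\alpha)\,a_x-d_Q(x,c).$$
Let $g=q(c)$. If $q(x)=g$, then $d_Q(x,c)=\alpha a_x$, so $\Delta_x=(d(x,g)-\alpha a_x)/\alpha^2$.

Otherwise $d_Q(x,c)=a_x$, so $\Delta_x=(a_x+b_x)/\alpha^2$. Part (c) for $Q$ gives $a_x>(\alpha-1)d(c,g)\ge d(c,g)/\alpha$. Hence $d(x,g)\le(1+\alpha)a_x$, and again $\Delta_x\ge(d(x,g)-\alpha a_x)/\alpha^2$.

Summing over $E$, the difference exceeds $(\mathrm{cost}(E,g)-\alpha\,\mathrm{cost}(E))/\alpha^2$. This is positive by (d), which proves the claim.

Now suppose $F$ is a vacant cluster of $Q$ with center $f$, and define its loss and gain symmetrically. Modify $P$ by assigning all of $F$ to $f$, and each $x\in E\setminus F$ to $p(q(x))$. This closes $c$, opens $f$, and leaves the other centers in place. The result differs from $P$, because its cluster $F$ contains no center of $P$.

The terms of $\mathrm{loss}(E)$ are positive, so under $d_P$ the cost increases by at most $\mathrm{loss}(E)-\mathrm{gain}(F)$. Thus $\mathrm{loss}(E)>\mathrm{gain}(F)$. By symmetry,
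$$\mathrm{loss}(E)>\mathrm{gain}(F)>\mathrm{loss}(F)>\mathrm{gain}(E)>\mathrm{loss}(E),$$
which is a contradiction. □

The next two lemmas show that $Q$ never assigns a point of a non-vacant cluster to an outside center. We start with the center of that cluster.

**Lemma 4.3.** *If a cluster $E$ of $P$ with center $h$ is not vacant, then $q(h)\in E$.*

*Proof.* Let $f\in E$ be a center of $Q$, and suppose $g=q(h)\notin E$. Part (a) for $Q$ gives $d(h,f)>\alpha d(h,g)$. Part (a) for $P$ gives $\alpha d(f,h)<d(f,p(g))\le d(f,h)+d(h,p(g))$. Therefore
$$d(h,p(g))>\alpha(\alpha-1)\,d(h,g)=(1+1/\alpha)\,d(h,g).$$
This contradicts (b) for $P$, applied to the pair $h,g$. □

**Lemma 4.4.** *If a cluster $E$ of $P$ is not vacant, then $q(y)\in E$ for every $y\in E$.*

*Proof.* Let $h$ be the center of $E$, let $g=q(h)$, and let $F$ be the cluster of $g$ in $Q$. By Lemma 4.3, $g,h\in E\cap F$. Suppose $y\in E$ has $q(y)\notin E$. Then $y\notin F$. We will try $h$ as the center of $F$ and $g$ as the center of $E$, and show that one of these changes violates stability.

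Define
$$u_x=\max\{0,\ \alpha b_x-d(x,h)\}\ \text{ for }x\in E\setminus F,\qquad v_x=\max\{0,\ \alpha a_x-d(x,g)\}\ \text{ for }x\in F\setminus E.$$
Let $u=\sum w(x)u_x$ and $v=\sum w(x)v_x$. For $x\in E\setminus F$, part (b) for $Q$ and (2) give
$$d(x,g)<(1+1/\alpha)\,d(x,h)+b_x/\alpha=\alpha d(x,h)+\frac{\alpha b_x-d(x,h)}{\alpha^2}\le\alpha d(x,h)+u_x.\tag{4}$$
Symmetrically, for $x\in F\setminus E$,
$$d(x,h)<\alpha d(x,g)+v_x.\tag{5}$$

Let $c=p(q(y))$, which lies outside $E$. By (c) for $P$, $b_y>(\alpha-1)a_y\ge a_y/\alpha$. Hence $u_y=\alpha b_y-a_y>0$. By (b) for $P$ and (a) for $Q$,
$$d(y,c)<(1+1/\alpha)\,b_y+a_y/\alpha<(2+1/\alpha)\,b_y<\alpha^2b_y<\alpha d(y,g).\tag{6}$$

*Changing $Q$.* Let $d'(x,h)=d(x,h)$ for all $x$, and let $d'=\alpha d$ otherwise. The $d'$-cost of $F$ is at least $\min\{\mathrm{cost}(F,h),\ \alpha\,\mathrm{cost}(F,g)\}$. The cost of every other cluster of $Q$ is multiplied by α.

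Make $h$ the center of $F$, and move into $F$ all points with $u_x>0$. These include $y$ and no center of $Q$. By stability, $\mathrm{cost}(F,h)-u$ exceeds the minimum above. It does not exceed the first entry, so
$$\mathrm{cost}(F,h)-u>\alpha\,\mathrm{cost}(F,g).\tag{7}$$

*Changing $P$.* Let $d'(x,g)=d(x,g)$ for $x\ne y$, let $d'(y,c)=d(y,c)$, and let $d'=\alpha d$ otherwise. The $d'$-cost of $E$ is at least
$$\min\{\mathrm{cost}(E,g)+(\alpha-1)w(y)d(y,g),\ \ \alpha\,\mathrm{cost}(E,h)\}.$$
The cost of every other cluster of $P$ is multiplied by α.

Make $g$ the center of $E$, assign $y$ to $c$, and move into $E$ all points with $v_x>0$. None of the moved points is a center of $P$. By stability, the left side of (8) below exceeds the minimum above. By (6) it does not exceed the first entry, so
$$\mathrm{cost}(E,g)+w(y)\big(d(y,c)-d(y,g)\big)-v>\alpha\,\mathrm{cost}(E,h).\tag{8}$$

Add (7) and (8) and move everything to the left, obtaining a positive sum. Consider the coefficient of each weight $w(x)$.

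- For $x\in E\cap F$ it is $(1-\alpha)(d(x,g)+d(x,h))\le0$.
- For $x\in E\setminus F$ other than $y$, it is negative by (4).
- For $x\in F\setminus E$, it is negative by (5).
- For $y$ it is $d(y,c)-\alpha a_y-u_y$. By the first inequality of (6), this is less than $(1+1/\alpha-\alpha)(a_y+b_y)<0$.

No coefficient is positive, which is a contradiction. □

*Proof of Theorem 4.1.* Since $Q$ has more clusters than $P$ has centers, $Q$ has a vacant cluster. By Lemma 4.2, $P$ has none. By Lemma 4.4, every point $y$ lies in the same cluster of $P$ as $q(y)$. Hence $Q$ refines $P$. □

### 4.1 Tightness of the Constants

**Proposition 4.5.** *For every $1<\alpha<\tau$ there is an unweighted instance with an α-stable 2-clustering and an α-stable 16-clustering that are not prunings of a common hierarchy.*

*Proof.* Let $e=1+1/\tau$, so that $\tau e=\tau+1$ and $\tau+e=\tau^2$. Take a path with the following edge lengths:
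$$g\ \overset{e}{\text{———}}\ h\ \overset{e}{\text{———}}\ y\ \overset{(\tau-1)e}{\text{———}}\ f\ \overset{e}{\text{———}}\ c.$$
Add 13 stars, each with a hub joined to $N$ leaves by edges of length 1. Join every leaf to $h$ by an edge of length τ, and use shortest-path distances. Place 8 points at each of $g$ and $f$, place $M$ points at $c$, and place one point at every other vertex. We take $N$ large, and then $M$ large. We apply Proposition 2.4 twice.

*Sites $h$ and $c$.* The points at $f$ are closer to $c$, and $y$ is closer to $h$, in each case by a factor τ. A point $x$ at $g$ or in a star has $d(x,h)\le\tau e$ and $d(x,c)=d(x,h)+(\tau+1)e$, so its ratio exceeds 2.

Under any perturbation this clustering costs at most $13N\alpha\tau+O(1)$, independently of $M$. For large $M$, every optimal solution therefore has a center at $c$. Suppose the other center is not $h$. If it is on the path, every leaf pays at least $\tau+e=\tau^2$. If it is in a star, the $12N$ leaves of the other stars each pay at least $2\tau$. Since $\tau<24/13$, the cost in both cases is at least $13N\tau^2$. This is not optimal for large $N$.

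*Sites $g$, $f$, $c$ and the 13 hubs.* A leaf is at distance 1 from its hub and at least τ from every other point. The point $h$ is at distance $e$ from $g$ and at least $\tau e$ from the other sites. The point $y$ is at distance $(\tau-1)e$ from $f$ and at least $\tau e$ from the other sites. So all ratios are at least τ.

Suppose a solution leaves $j\ge1$ sites without a center. Then at most $j$ leaves are centers. Compare it point by point with the nearest-site clustering under the same perturbation. Only these leaves, $h$ and $y$ can pay less, and together they save at most $\alpha j+\alpha\tau e<2j+6\le8j$. Each missing site on the path adds at least 8 to the cost. Each missing hub adds at least $(N-16)(\tau-\alpha)\ge8$. So the solution is not optimal.

Both clusterings are therefore α-stable. The first has a cluster consisting of the points at $f$ and $c$. The second has a cluster consisting of the points at $y$ and $f$. These overlap and neither contains the other, so no hierarchy has both.

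Finally, separate coincident points by adding ε to all distances between distinct points. A perturbation is a choice of multipliers from the compact set $[1,\alpha]^{X\times X}$, and there are finitely many clusterings. Hence the strict inequalities defining stability persist for small ε. □

Between τ and 2 the desired hierarchy exists, but the usual linkage methods can go wrong in their first step.

**Proposition 4.6.** *For every $1<\alpha<2$ there is an unweighted instance whose α-stable 2-clustering separates the unique closest pair of points.*

*Proof.* Take two stars with $N$ leaves each and unit edges. Join a leaf $x$ of one to a leaf $y$ of the other by an edge of length $\lambda\in(\alpha-1,1)$. With the hubs as sites, all distance ratios are at least $1+\lambda>\alpha$.

A leaf other than $x$ and $y$ is at distance at least 2 from every point except its hub. Suppose a solution misses a hub. Then at least $N-3$ leaves each pay an extra $2-\alpha$ or more. Only $x$, $y$ and the two centers can save, and each saves less than 2. For large $N$ the solution is not optimal, so Proposition 2.4 applies. □

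## 5 Discussion

For 2-stable k-median instances, the pruning step can be dropped once the weights are used in the merges. One quadratic-time run then finds the optimal clustering for every stable $k$. Stable clusterings remain nested down to $\alpha=\tau$ and no further. These results are theoretical: we have not evaluated regret linkage on data, and we prove nothing about its levels at unstable values of $k$.

Two questions remain. First, we do not give an efficient construction of the hierarchy for $\tau\le\alpha<2$, where Proposition 4.6 shows that a different first step is needed. Second, Lemma 4.4 uses the full freedom of Definition 2.1. If stability is required only under symmetric perturbations, Theorem 3.2 and Proposition 4.5 place the nesting threshold in $[\tau,2]$, and we do not know its exact value.
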